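\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}

\title{\large\bf Extremum Seeking for Driftless Nonholonomic Systems:\\
Exact Convergence and Sub-Riemannian Bounds\\ on the Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with extremum seeking for driftless control-affine systems that are bracket generating of an arbitrary step. Up to an increasing transformation, the cost is assumed to have a nondegenerate minimum and no other critical points in a compact sublevel set. We construct a sampled-data controller that relies only on exact comparisons of output samples. If its probing motions are small enough, every trajectory starting in the sublevel set converges to the minimizer. The total control effort is at most $\beta(d+h)$, where $d$ is the initial sub-Riemannian distance to the minimizer, $h>0$ is an arbitrarily small initial step size, and $\beta$ is independent of $h$ and of the initial state. Even with complete information, an effort of at least $d$ is necessary. When an upper bound for the step of the system is known, the convergence is exponential at any fixed sampling period. The results are illustrated with the Brockett integrator.
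\end{abstract}

\section{Introduction}

An extremum seeking controller has to bring a plant to the minimizer $x^*$ of a cost $J$ that can be measured but is not known as a function. The standard stability proofs use averaging and singular perturbations~\cite{Kr00} or Lie bracket approximations~\cite{Durr13,GZE18}. Nonholonomic plants
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad y=J(x),\qquad x\in D\subseteq\mathbb R^n,\quad x(0)=x^0,
\end{equation}
are harder to treat, since some directions can be explored only through Lie brackets of the $f_i$.

Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ20} considered~\eqref{sys} with a quadratic-like cost of class $C^2$. They assumed that $n$ fixed vector fields among the $f_i$ and $[f_i,f_j]$ form a frame. For every $\rho>0$, a suitable tuning of their two-time-scale controller gives
\begin{equation}\label{old}
\|x(t)-x^*\|\le\beta\|x^0-x^*\|e^{-\lambda t}+\rho,\qquad t\ge0.
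\end{equation}
That controller uses the vector fields $f_i$ and the state $x$. Its authors asked whether it can achieve asymptotic rather than practical stability, and named higher-order brackets and degenerate minima as further problems.

Several related results are available. Suttner~\cite{Sut20} obtained practical stability by output feedback under rank conditions with iterated brackets. Output feedback laws with exponential stability, for a known minimal value, are studied in~\cite{Sut18}. Exact convergence with an unknown minimal value was proved for static maps in~\cite{AT21,YDK24} and for the unicycle in~\cite{YDK24}. Practical exponential convergence to degenerate minima of fully actuated problems was established in~\cite{GE26,AGE27}. If the model, the state and the target are all known, nonholonomic systems can even be stabilized hyperexponentially~\cite{GHZ26}.

Convergence alone says nothing about the distance that the plant travels while searching. This distance is measured by the control effort $\int_0^\infty\|u\|\,dt$. A controller with complete information needs an effort of at least $d(x^0)$, the sub-Riemannian distance from $x^0$ to $x^*$. A persistent dither needs an infinite effort. Even an exactly convergent emulation of gradient descent is expensive, because a displacement of size $s$ along a bracket of length $r$ costs about $s^{1/r}$, whereas $d(x^0)$ may be of order $\|x^0-x^*\|$.

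We show that, apart from an arbitrarily small additive term, the lack of information costs only a constant factor. Let the system be bracket generating of step at most $R$, with $R$ known, and let $J$ satisfy Assumption~\ref{as_J} below, which is weaker than the hypothesis of~\cite{GZ20}. For $x^0$ in a compact sublevel set and sufficiently small probing motions, we replace~\eqref{old} by
$$
d(x(t))\le\int_t^\infty\|u(\tau)\|\,d\tau\le\beta\big(d(x^0)+h\big)e^{-\lambda(t-T)_+/\varepsilon}.
$$
Here $\varepsilon$ is an arbitrary sampling period, $h$ is the initial step size, $T=O(\varepsilon\ln^2h)$, and $\beta,\lambda$ do not depend on $x^0$, $h$, $\varepsilon$. The controller does not use the state, the vector fields or the minimal value. It only compares samples of $y$, which are assumed to be exact. If no bound $R$ is known, the bound on the total effort still holds, with a slightly slower convergence. To our knowledge, such an effort bound has not been obtained before for a nonholonomic extremum seeking scheme.

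Our controller has memory and differs from the oscillating feedback of~\cite{GZ20}. Several of its ingredients are known. Numerical optimizers have been run on dynamic plants in~\cite{TP01,MST08,MSM19}. Polling with an adaptive step is the basis of direct search~\cite{KLT03}, and reflection of the worst point goes back to~\cite{SHH62}. In Euclidean space, comparison-based methods with linear rates and invariance under monotone transformations are known; see~\cite{Gol20}, which also samples several radii, and the discussion in~\cite{SX26}. Our schedule of radii resembles the restart schedule of~\cite{LSZ93}. Comparing a search path with the shortest path is customary in search theory~\cite{BCR93}. The main new element is a rule that decides, without any model constants, when longer brackets may be used, together with the proof that it gives the effort bound.

Section~2 fixes the notation and explains the problem and the idea of the solution. The controller and the theorems are presented in Section~3, followed by an example in Section~4 and conclusions in Section~5. Appendix~A contains three lemmas, on which the proofs in Appendix~B rest.

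\section{Preliminaries}

\subsection{Notations and Definitions}

The set $D$ is open, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector of $\mathbb R^m$, $\mathbb N=\{1,2,\dots\}$, and $z_+=\max\{z,0\}$. For $j\in\mathbb N$, $\nu(j)$ is the largest integer $\nu$ such that $2^\nu$ divides $j$.

We write $L_fg=\frac{\partial g}{\partial x}f$ and $[f,g]=L_fg-L_gf$. For multi-indices $I\in\{1,\dots,m\}^l$ of length $|I|=l\ge1$, put $f_{(i)}=f_i$, $f_{(i,I)}=[f_i,f_I]$, and
$$
\Delta^k(x)={\rm span}\{f_I(x):|I|\le k\}.
$$

Let $w:[0,t_w]\to\mathbb R^m$ be an integrable control. Its \emph{effort} is $\int_0^{t_w}\|w\|\,dt$, and $x\cdot w$ is the endpoint of the corresponding solution of~\eqref{sys} starting at $x$. The concatenation ``$w$, then $w'$'' is denoted by $w*w'$. The reversed control $w^{-1}(t)=-w(t_w-t)$ retraces the path of $w$, so that $(x\cdot w)\cdot w^{-1}=x$.

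\begin{definition}
The sub-Riemannian distance $d(x)$ from $x$ to $x^*$ is the infimum of the efforts of controls that steer $x$ to $x^*$ within $D$.
\end{definition}

Clearly, $d(x\cdot w)$ exceeds $d(x)$ by at most the effort of $w$. The effort is invariant under reparametrization of time. Hence every solution that tends to $x^*$ satisfies
\begin{equation}\label{lower}
d(x(t))\le\int_t^\infty\|u(\tau)\|\,d\tau,\qquad t\ge0.
\end{equation}

\subsection{Problem statement \& Main idea}

\begin{assumption}\label{as_f}
For some $r\in\mathbb N$, $f_1,\dots,f_m\in C^r(D;\mathbb R^n)$ and $\Delta^r(x)=\mathbb R^n$ for all $x\in D$.
\end{assumption}

The $f_i$ may be linearly dependent, and the dimensions of $\Delta^k(x)$ may vary with $x$.

\begin{assumption}\label{as_J}
$J=\varphi\circ V$, where $\varphi$ is strictly increasing, and $V\in C^1(D;\mathbb R)$ has a locally Lipschitz gradient and satisfies $V(x^*)=0<V(x)$ for $x\ne x^*$. For some $\sigma>0$,
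\begin{equation}\label{star}
\langle\nabla V(x),x-x^*\rangle\ge\sigma\|x-x^*\|^2\quad\text{in a neighborhood of }x^*.
\end{equation}
For some $V_0>0$, the set $K=\{x\in D:V(x)\le V_0\}$ is compact and $\nabla V\ne0$ on $K\setminus\{x^*\}$.
\end{assumption}

\begin{remark}\label{rem_class}
The hypotheses of~\cite[Theorem~1]{GZ20} imply both assumptions, with $r=2$ and $V=J-J(x^*)$. They include $V\in C^2$ and
$$
\sigma_{11}\|x-x^*\|^2\le V\le\sigma_{12}\|x-x^*\|^2,\qquad\|\nabla V\|^2\ge\sigma_{21}V,
$$
with positive constants. So $x^*$ is the only critical point, and its Hessian is positive definite, which gives~\eqref{star}. The initial states in~\cite{GZ20} fill a ball of radius $\delta_0<\sqrt{\sigma_{11}/\sigma_{12}}\,{\rm dist}(x^*,\partial D)$. For $V_0=\sigma_{12}\delta_0^2$, the set $K$ is compact and contains this ball.

Degenerate minima are allowed as well. Suppose that $J\in C^q$ and that the first nonzero Taylor term of $J-J(x^*)$ at $x^*$ is a positive definite form of degree $q$. Then $V=(J-J(x^*))^{2/q}$ has a bounded Hessian in a punctured neighborhood of $x^*$, its gradient is $O(\|x-x^*\|)$, and Euler's identity gives~\eqref{star}. Thus the local part of Assumption~\ref{as_J} holds for every such $q$.
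\end{remark}

\begin{problem}
Using only comparisons of sampled values of $y$, steer system~\eqref{sys} from any $x^0\in K$ to $x^*$ with a total effort of at most $\beta(d(x^0)+h)$. Here $h>0$ may be chosen arbitrarily small, and $\beta$ must not depend on $x^0$ and $h$.
\end{problem}

Our solution has two components.

(1) \underline{Search with a self-adjusting step.} Commutators of flows displace the state by approximately $\pm sf_I$. The controller tries these displacements and keeps the best one. It doubles $s$ if the reverse of the \emph{worst} displacement is an improvement, and halves $s$ otherwise. The usual test of direct search, whether any improvement was found, is unsuitable here: a bracket that vanishes at $x^*$ may give improvements with a large $s$ forever. A second poll at a smaller step provides a definite decrease of the cost, although differences of cost values are never used.

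(2) \underline{Staged activation of brackets.} At stage $k$, only brackets of length at most $k$ are tried. Let $\delta=d(x^0)+h$ be small. Stage $k$ starts with a Euclidean error $O(\delta^k)$, so its motions cost $O(\delta)$. The available brackets reduce the error geometrically until it is $O(\delta^{k+1})$. At that point, brackets of length $k+1$ have become affordable. Since $\delta$ is unknown, the controller cannot observe this moment. It ends the stage when the step is very small, or when the number of halvings is too large to be compatible with geometric decay.

\section{Main results}

\subsection{Control design}

Fix a sampling period $\varepsilon>0$ and a smooth function $b\ge0$ with support in $(0,1)$, $b(1-t)=b(t)$, and $\int_0^1b\,dt=1$. The \emph{pulse} $\pi_i(\tau)$ is the control $(\tau/\varepsilon)b(t/\varepsilon)e_i$ on $[0,\varepsilon]$. It realizes the time-$\tau$ flow of $f_i$ with effort $|\tau|$. Define
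$$
w_{(i)}(\tau)=\pi_i(\tau),\qquad
w_{(i,I)}(\tau)=\pi_i(\tau)*w_I(\tau)*\pi_i(\tau)^{-1}*w_I(\tau)^{-1}.
$$
The control $w_I(\tau)$ consists of $n_{|I|}$ pulses, where $n_l=3\cdot2^{l-1}-2$.

\begin{definition}\label{def_adm}
A number $\bar h\in(0,1]$ is admissible if
\begin{itemize}
\item[(a)] all solutions of~\eqref{sys} that start in $K$ and have effort at most $\bar h$ stay in one compact set $K'\subset D$;
\item[(b)] for some $i$, $x^*\cdot\pi_i(s)\ne x^*$ for all $s\in(0,\bar h]$.
\end{itemize}
\end{definition}

Every sufficiently small $\bar h$ is admissible, because $K$ is compact and the rank condition forces $f_i(x^*)\ne0$ for some $i$. For $s\in(0,\bar h]$ and $k\in\mathbb N$, introduce the family of \emph{probes}
$$
P_k(s)=\big\{w_I(s^{1/|I|})^{\pm1}:\ |I|\le k,\ n_{|I|}s^{1/|I|}\le\bar h\big\}.
$$
To \emph{poll} $P_k(s)$ means to apply $w$, sample $y$, and apply $w^{-1}$, for each $w\in P_k(s)$ in turn. The \emph{worst} probe of a family at $x$ is the one with the largest $J(x\cdot w)$. All ties are resolved by a fixed ordering. We say that $(x,s,k)$ \emph{passes the test} if
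\begin{equation}\label{test}
\text{for some }l\le k,\text{ the worst probe }w\text{ of }P_l(s)\text{ satisfies }J(x\cdot w^{-1})<J(x).
\end{equation}

Choose an initial step $h=2^{-N}\le\bar h$ with $N\in\mathbb N$, and a maximal level $R\in\mathbb N\cup\{\infty\}$. Put
$$
q_k=k+1\ \text{ if }R<\infty,\qquad q_k=2^{2^k}\ \text{ if }R=\infty.
$$
The controller stores a step $s_j=2^{-p_j}$, a level $k$ and a counter $c$. Initially $s_1=h$, $k=1$, $c=0$. Let $\xi_j$ be the state of the plant at the start of iteration $j\in\mathbb N$, so that $\xi_1=x^0$. This state is not measured. Iteration $j$ consists of four actions.

\begin{itemize}
\item[A1.] Sample $y$, then poll $P_k(s_j)$ and $P_k(2^{-\nu(j)}s_j)$.
\item[A2.] If the smallest polled value is below $J(\xi_j)$, apply the probe that produced it. Otherwise stay at $\xi_j$. The resulting state is $\xi_{j+1}$.
\item[A3.] If $(\xi_j,s_j,k)$ passes the test and $2s_j\le\bar h$, put $s_{j+1}=2s_j$ (an \emph{expansion}). Otherwise put $s_{j+1}=s_j/2$ and increase $c$ by one (a \emph{contraction}).
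\item[A4.] After a contraction, if $k<R$ and
\begin{equation}\label{switch}
p_j\ge q_kN\quad\text{or}\quad c\ge p_j^2,
\end{equation}
increase $k$ by one and reset $c$ to zero.
\end{itemize}

An iteration at level $k$ contains at most
$$
8\sum_{l=1}^km^ln_l+n_k\le W_k:=26(2m)^k
$$
pulses. The input is a $C^\infty$ function of time, bounded by $\bar h\max b/\varepsilon$, and $y$ is sampled only at multiples of $\varepsilon$.

\subsection{Stability conditions}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as_f} and~\ref{as_J} hold, let $\bar h$ be admissible, and let $r\le R<\infty$. Then there are $\beta,\lambda>0$ with the following property. For every $\varepsilon>0$, every $h=2^{-N}\le\bar h$, and every $x^0\in K$, the solution of~\eqref{sys} under A1--A4 exists on $[0,\infty)$, tends to $x^*$, and satisfies
\begin{equation}\label{main}
d(x(t))\le\int_t^\infty\|u(\tau)\|\,d\tau\le\beta\big(d(x^0)+h\big)e^{-\lambda(t-T)_+/\varepsilon}\quad\text{for all }t\ge0,
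\end{equation}
where $T=4R^3W_RN^2\varepsilon$. In particular, the total effort lies between $d(x^0)$ and $\beta(d(x^0)+h)$.
\end{theorem}

Overestimating $r$ thus affects only the constants. The next theorem requires no estimate of $r$ at all.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as_f} and~\ref{as_J} hold, let $\bar h$ be admissible, and let $R=\infty$. Then there is a $\beta>0$ such that, for every $\varepsilon>0$, every $h=2^{-N}\le\bar h$, and every $x^0\in K$, the solution of~\eqref{sys} under A1--A4 exists on $[0,\infty)$, tends to $x^*$, and satisfies
$$
\int_0^\infty\|u(\tau)\|\,d\tau\le\beta\big(d(x^0)+h\big).
$$
Moreover, $d(x(t))\le\exp\big(-t/(\ln t)^{2+\log_2m}\big)$ for all sufficiently large $t$.
\end{theorem}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] Under the conditions of Theorem~\ref{thm1}, there is a $C$, independent of $x^0$, $h$, $\varepsilon$, such that
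$$
\|x(t)-x^*\|+\varepsilon\|u(t)\|\le C\big(\|x^0-x^*\|^{1/r}+h\big)e^{-\lambda(t-T)_+/\varepsilon},\qquad t\ge0.
$$
\item[(ii)] Under the same conditions, for every $\rho>0$ and every sufficiently small $h$, estimate~\eqref{old} holds for all $x^0\in K$, with the rate $\lambda/\varepsilon$ and a prefactor depending on $h$.
\item[(iii)] Under the conditions of either theorem, replace each pulse $\pi_i(\tau)$ by the constant control ${\rm sign}(\tau)e_i$ of duration $|\tau|$. Then the state reaches $x^*$ at a time $t^*\le\beta(d(x^0)+h)$, at which the sampling instants accumulate. No control with $\|u\|\le1$ reaches $x^*$ before the time $d(x^0)$.
\end{itemize}
\end{corollary}

Both theorems and the corollary are proved in Appendix~B.

\begin{remark}
By Remark~\ref{rem_class}, part~(ii) recovers the estimate of~\cite[Theorem~1]{GZ20}. Part~(i) is a stability property of Lyapunov type in terms of the initial data $(x^0,h)$, with the counters initialized as above. If $\|x^0-x^*\|$ and $h$ are small, the whole trajectory stays close to $x^*$. Unlike $\rho$ in~\eqref{old}, the number $h$ leaves no residual error.
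\end{remark}

By~\eqref{lower}, the dependence of the effort on $d(x^0)$ has the best possible order. For controllers based on comparisons, neither the additive term nor the exponential form of the decay can be avoided.

\begin{proposition}
Consider a deterministic causal controller that obtains information only from comparisons, with outcomes $<$, $=$, $>$, between samples of $y$.
\begin{itemize}
\item[(i)] If it steers some $x^0\ne x^*$ to $x^*$, then its effort is positive when it starts at $x^*$.
\item[(ii)] Let $D=\mathbb R^n$ and $J(x)=\|x-x^*\|^2$, and fix $x^0$. Suppose that, for each $i\in\mathbb N$, the input on $[0,i]$ is determined by at most $\varkappa i$ comparisons. Then, for almost every $x^*$, a solution defined on $[0,\infty)$ satisfies $\|x(i)-x^*\|\ge3^{-(\varkappa+1)i/n}$ for all large $i$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) While the plant is at rest, every comparison is a tie. A controller that never moves from $x^*$ therefore never moves from $x^0$.

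(ii) The point $x(i)$ belongs to a set of at most $3^{\varkappa i}$ points that does not depend on $x^*$. The $3^{-(\varkappa+1)i/n}$-neighborhood of this set has measure $O(3^{-i})$. The Borel--Cantelli lemma gives the claim.
\end{proof}

\section{Example}

We take the plant used in~\cite{GZ20}, the Brockett integrator
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1x_2-u_2x_1.
$$
Let $J(x)=\varphi(x^\top Hx)$, with an unknown positive definite matrix $H$ and an unknown strictly increasing $\varphi$. This includes $\|x\|^2$, $\|x\|^4$ and $\|x\|$. Here $r=2$, $x^*=0$, and
$$
x\cdot w_{(1,2)}(\sqrt s)^{\pm1}=x\mp(0,0,2s)^\top.
$$
By homogeneity, $d(x)$ lies between two positive multiples of $|x_1|+|x_2|+|x_3|^{1/2}$. The value $\bar h=1$ is admissible for every sublevel set. Hence the controller with $R=2$, $\bar h=1$ converges exponentially from every $x^0\in\mathbb R^3$. On each bounded set of initial states,
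\begin{equation}\label{ex}
\int_0^\infty\|u\|\,dt\le C\big(|x_1^0|+|x_2^0|+|x_3^0|^{1/2}+h\big).
\end{equation}

The stages are needed for this bound. Let $x^0=(z,0,0)^\top$ with $h\le z\ll1$, so that~\eqref{ex} gives an effort $O(z)$. Suppose instead that the algorithm starts at level $2$. By Lemmas~\ref{lem_grad} and~\ref{lem_test}(b), the step doubles until it is at least a fixed multiple of $\|\xi_j\|$. Up to then the state has moved by $O(s_j)$, so the step reaches the order $z$. A single bracket probe with such a step has an effort of order $\sqrt z$.

The example also explains why~\eqref{main} is stated in terms of $d$. Let $x^0=(0,0,z)^\top$, $z>0$. Since $|\dot x_3|\le\|x\|\|u\|$, every solution that tends to zero and obeys~\eqref{old} satisfies
$$
z\le(\beta z+\rho)\int_0^\infty\|u\|\,dt.
$$
If~\eqref{ex} holds and the prefactor $\beta$ of~\eqref{old} stays fixed as $\rho,h\to0$, we get $1\le C\beta\sqrt z$. This fails for small $z$. So the dependence of the prefactor on $h$ in Corollary~\ref{cor}(ii) is unavoidable for convergent controllers with the bound~\eqref{ex}.

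\section{Conclusions \& Future work}

Under Assumptions~\ref{as_f} and~\ref{as_J}, comparisons of output samples suffice to steer an unknown driftless system to the minimizer with an effort of order $d(x^0)+h$. The convergence is exponential when a bound for the step of the system is known. This strengthens the practical convergence result of~\cite{GZ20} and extends it to iterated brackets, singular distributions and degenerate minima.

The proofs use exact comparisons and exact retracing of the probes, so noise and drift are not covered. The constants depend on the plant and the cost and have not been optimized. We have not decided whether the particular feedback of~\cite{GZ20} can be made asymptotically stable. It also remains open whether the effort bound holds for non-isolated minimizers, and whether it can be combined with an exponential rate when no bound for $r$ is available.

\appendix
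\section{Auxiliary results}

From now on, Assumptions~\ref{as_f} and~\ref{as_J} hold and $\bar h$ is admissible. Comparisons of $J$ and of $V$ have the same outcomes, so we take $J=V$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may depend on the $f_i$, $V$, $K$, $\bar h$, $R$, $b$, but not on $x^0$, $h$, $\varepsilon$ or the level $k$. Constants $C_k$ may also depend on $k$. All of them may change from line to line.

Put
$$
E(x)=\sqrt{V(x)},\qquad g_k(x)=\max_{|I|\le k}|L_{f_I}V(x)|\quad(k\le r).
$$
Near $x^*$ we use~\eqref{star}, $\nabla V(x^*)=0$ and the Lipschitz continuity of $\nabla V$, and elsewhere we use compactness. This gives
\begin{equation}\label{basic}
\begin{aligned}
C^{-1}\|x-x^*\|\le E(x)&\le C\|x-x^*\|&&\text{on }K',\\
C^{-1}E(x)\le\|\nabla V(x)\|&\le CE(x)&&\text{on }K.
\end{aligned}
\end{equation}
Paths from $x^*$ with effort at most $\bar h$ stay in the bounded set $K'$, where the $f_i$ are bounded. Therefore
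\begin{equation}\label{eucl}
\|x-x^*\|\le Cd(x)\quad\text{on }K'.
\end{equation}

We recall the form of the Chen--Fliess expansion that will be needed. With noncommuting indeterminates $X_1,\dots,X_m$, assign to a control $w$ the formal series $S(w)=1+\sum_{l\ge1}S_l$, where
$$
S_l=\sum_{i_1,\dots,i_l}X_{i_1}\cdots X_{i_l}\int_{0<t_1<\dots<t_l<t_w}w_{i_1}(t_1)\cdots w_{i_l}(t_l)\,dt_1\cdots dt_l.
$$
By~\cite{Chen57,Ree58}, $S(w*w')=S(w)S(w')$, $S(w^{-1})=S(w)^{-1}$, and each homogeneous part of $\log S(w)$ is a Lie polynomial. The homogeneous Lie polynomials of degree $l$ are spanned by the $X_I$ with $|I|=l$, where $X_{(i)}=X_i$ and $X_{(i,I)}=X_iX_I-X_IX_i$.

Let $X_i$ act on functions as $L_{f_i}$. For $|I|\le r$, the element $X_I$ then acts on $C^{|I|}$ functions as $L_{f_I}$. A word of length $l\le r+1$ sends the identity map ${\rm id}$ to a map of class $C^{r+1-l}$. If $x\in K$, $k\le r$, and $w$ has effort $\eta\le\bar h$, repeated use of the fundamental theorem of calculus yields
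\begin{equation}\label{CF}
x\cdot w=x+\sum_{l=1}^k(S_l\,{\rm id})(x)+O(\eta^{k+1}).
\end{equation}

Part (a) of the next lemma is the classical commutator formula. Part (b) is a weak form of the ball--box estimate~\cite{NSW85}. We prove both because the vector fields are only of class $C^r$.

\begin{lemma}\label{lem_CF}
\begin{itemize}
\item[(a)] If $x\in K$ and $w=w_I(s^{1/|I|})^{\pm1}\in P_r(s)$, then
$$x\cdot w=x\pm sf_I(x)+O(s^{1+1/r}).$$
\item[(b)] Let $k\le r$, and let a control with sufficiently small effort $\eta$ steer $x^*$ to $x^*+z$. Then there is a $v\in\Delta^k(x^*)$ such that $\|z-v\|\le C(\eta\|z\|+\eta^{k+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $S(\pi_i(\tau))=\exp(\tau X_i)$. The identity $FGF^{-1}G^{-1}=1+(FG-GF)F^{-1}G^{-1}$ and induction on $|I|$ show that $S(w_I(\tau)^{\pm1})$ equals $1\pm\tau^{|I|}X_I$ plus terms of degree greater than $|I|$. Apply~\eqref{CF} with $k=|I|$ and $\tau=s^{1/|I|}\le s^{1/r}$.

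(b) Let $S$ be the series of the control. Write $Z=\log S=\sum_I\alpha_IX_I$, choosing the coefficients by a fixed linear rule in each degree. Then $\alpha_I=O(\eta^{|I|})$ for $|I|\le r$. We have $S-1=ZQ$ with $Q=\sum_{i\ge0}Z^i/(i+1)!$.

For $0\le l<k$, let $Q_l$ be the part of $Q$ of degree $l$, and let $B_l$ be the Jacobian matrix of $Q_l\,{\rm id}$ at $x^*$. Then $B_0$ is the identity matrix and $B_l=O(\eta^l)$. Formula~\eqref{CF} becomes
$$
z=\sum_{|I|+l\le k}\alpha_IB_lf_I(x^*)+O(\eta^{k+1}).
$$
The terms with $|I|\le k$, $l<k$ and $|I|+l>k$ are $O(\eta^{k+1})$. Adding them, we obtain
$$
z=\Big(\sum_{l<k}B_l\Big)v+O(\eta^{k+1}),\qquad v=\sum_{|I|\le k}\alpha_If_I(x^*)\in\Delta^k(x^*).
$$
Thus $\|z-v\|\le C(\eta\|z\|+\eta\|z-v\|+\eta^{k+1})$. For small $\eta$, the middle term is absorbed by the left-hand side.
\end{proof}

The next lemma says that short brackets give a good descent direction as long as the Euclidean error is large compared with $d^{k+1}$.

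\begin{lemma}\label{lem_grad}
There are $\gamma\in(0,1]$ and $d_*,\Lambda>0$ such that $g_k(x)\ge\gamma E(x)$ for $x\in K$ in each of the following cases:
\begin{itemize}
\item[(a)] $k=r$;
\item[(b)] $k<r$, $d(x)\le d_*$, and $E(x)\ge\Lambda d(x)^{k+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The rank condition and compactness give $\|\nabla V\|\le Cg_r$ on $K$, so (a) follows from~\eqref{basic}.

In case (b), we may assume that $z=x-x^*\ne0$. The constants $C$ below do not depend on $d_*$ and $\Lambda$, provided that $d_*$ and $\Lambda^{-1}$ are small. By~\eqref{eucl}, $\|z\|\le Cd_*$. Apply Lemma~\ref{lem_CF}(b) to a control with effort at most $2d(x)$. Together with~\eqref{basic}, it gives a $v\in\Delta^k(x^*)$ such that
$$
\|z-v\|\le C(d_*+\Lambda^{-1})\|z\|\le\|z\|.
$$
Write $v=\sum_{|I|\le k}v_If_I(x^*)$ with $\sum|v_I|\le C\|v\|\le2C\|z\|$. Since $k<r$, these $f_I$ are Lipschitz near $x^*$. Hence
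$$
\Big\|z-\sum_{|I|\le k}v_If_I(x)\Big\|\le C(d_*+\Lambda^{-1})\|z\|.
$$
Now~\eqref{star} and $\|\nabla V(x)\|\le C\|z\|$ imply
$$
\sigma\|z\|^2\le\langle\nabla V(x),z\rangle\le C\|z\|g_k(x)+C(d_*+\Lambda^{-1})\|z\|^2.
$$
Choose $d_*$ and $\Lambda$ so that the last term is at most $\sigma\|z\|^2/2$, and use~\eqref{basic}.
\end{proof}

\begin{lemma}\label{lem_test}
There are constants $0<a\le1\le A$ such that the following holds for all $x\in K$.
\begin{itemize}
\item[(a)] If $s\in(0,\bar h]$, $k\in\mathbb N$, and $(x,s,k)$ passes the test~\eqref{test}, then $s\le AE(x)$.
\item[(b)] If $l\le r$, $g_l(x)\ge\gamma E(x)$, and $0<s\le aE(x)$, then $2s\le\bar h$, and the worst probe $w$ of $P_l(s)$ satisfies
$$V(x\cdot w^{-1})\le V(x)-\gamma sE(x)/4.$$
\end{itemize}
\end{lemma}

\begin{proof}
Write $E=E(x)$.

(a) Every probe has effort at most $\bar h$, and the $f_i$ are Lipschitz on $K'$. By Gr\"onwall's inequality, the maps $x\mapsto x\cdot w$ are Lipschitz on $K$, with one constant for the probes of all levels.

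Let $l$ and $w$ be as in~\eqref{test}, and put $x'=x\cdot w^{-1}$. Since $V(x')<V(x)$, we have $x'\in K$ and $\|x-x'\|\le CE$. Consequently,
$$
\|x\cdot w-x\|=\|x\cdot w-x'\cdot w\|\le CE,
$$
and $E(x\cdot w)\le CE$ by~\eqref{basic}. Take $i$ from Definition~\ref{def_adm}(b). The pulse $\pi_i(s)$ belongs to $P_l(s)$ and $w$ is the worst probe, so $E(x\cdot\pi_i(s))\le CE$. The Lipschitz property and~\eqref{basic} then give $\|x^*\cdot\pi_i(s)-x^*\|\le CE$.

The function $s\mapsto\|x^*\cdot\pi_i(s)-x^*\|/s$ is continuous and positive on $(0,\bar h]$, and it tends to $\|f_i(x^*)\|>0$ as $s\to0$. It is therefore bounded away from zero, and $s\le CE$.

(b) As $E\le\sqrt{V_0}$, a small $a$ ensures that $2s\le\bar h$ and $n_rs^{1/r}\le\bar h$. Then $P_l(s)$ contains both probes for each $I$ with $|I|\le l$. For $w=w_I(s^{1/|I|})^{\pm1}$, put $\psi(w)=\pm L_{f_I}V(x)$. By Lemma~\ref{lem_CF}(a), \eqref{basic} and the local Lipschitz continuity of $\nabla V$,
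$$
|V(x\cdot w)-V(x)-s\psi(w)|\le C(Es^{1+1/r}+s^2)\le C(a^{1/r}+a)sE\le\gamma sE/4,
$$
if $a$ is small enough. Some probe has $\psi\ge\gamma E$. Hence the worst probe $w$ raises $V$ by at least $3\gamma sE/4$, which forces $\psi(w)\ge\gamma E/2$. Since $\psi(w^{-1})=-\psi(w)$, the claim follows.
\end{proof}

\section{Proofs of the main results}

Steps 0--4 apply to any $R$ with $r\le R\le\infty$. Theorem~\ref{thm1} is completed in Step~5, Theorem~\ref{thm2} in Step~6, and Corollary~\ref{cor} in Step~7.

\medskip\noindent
\underline{\emph{Step 0.}} \emph{Notation and a monotone quantity.}

By A2, the sequence $V(\xi_j)$ does not increase, so $\xi_j\in K$. Each probe starts in $K$ and each return retraces a probe, so the solution stays in $K'$. Every iteration lasts at least $\varepsilon$. Hence the solution exists on $[0,\infty)$.

Let $k(j)$ be the level used in iteration $j$. \emph{Stage $k$} is the set of iterations with $k(j)=k$, and $j_k$ is its first element. Since $s_j\le1$,
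\begin{equation}\label{cost}
\text{the effort of iteration }j\text{ is at most }W_{k(j)}\,s_j^{1/k(j)}.
\end{equation}
Put
$$
E_j=E(\xi_j),\qquad M_j=\max\Big\{E_j,\frac{s_j}{2A}\Big\},\qquad\delta=\min\{1,d(x^0)+h\}.
$$
At an expansion, $s_{j+1}/(2A)\le E_j$ by Lemma~\ref{lem_test}(a). At a contraction, $s_{j+1}/(2A)\le M_j/2$. Thus, for all $j$,
\begin{equation}\label{mono}
M_{j+1}\le\max\{E_j,M_j/2\}\le M_j\le C.
\end{equation}
Every run of consecutive expansions is finite, because $s_j\le\bar h$.

\medskip\noindent
\underline{\emph{Step 1.}} \emph{Geometric decay while the available brackets suffice.}

Call iteration $j$ \emph{regular} if either $k(j)\ge r$, or
$$
k(j)<r,\qquad d(\xi_j)\le d_*,\qquad M_j\ge2\Lambda d(\xi_j)^{k(j)+1}.
$$
Suppose that $j$ is regular and $s_j\le4AE_j$. Then $M_j\le2E_j$, and Lemma~\ref{lem_grad} gives
\begin{equation}\label{good}
g_l(\xi_j)\ge\gamma E_j\quad\text{for }l=\min\{k(j),r\}.
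\end{equation}
By Lemma~\ref{lem_test}(b), a regular iteration with $s_j\le aE_j$ is therefore an expansion. Equivalently,
\begin{equation}\label{contr}
s_j>aE_j\quad\text{at every regular contraction.}
\end{equation}

\begin{statement}\label{st1}
There is a constant $\kappa\in(0,1]$ with the following property. Let all iterations $j$ with $j'\le j<j''$ be regular, where $j''\le\infty$. Let $\hat\jmath$ be the first contraction among them, or $\hat\jmath=j''$ if there is none. Then
$$
\begin{aligned}
s_j&\le CM_{j'}2^{-\kappa|j-\hat\jmath|}&&\text{for }j'\le j<j'',\\
M_j&\le CM_{j'}2^{-\kappa(j-\hat\jmath)}&&\text{for }\hat\jmath\le j<j''.
\end{aligned}
$$
If these iterations all belong to stage $k$, their total effort is at most $CkW_kM_{j'}^{1/k}$.
\end{statement}

\begin{proof}
For $j'\le j\le\hat\jmath$, we have $s_j=2^{j-\hat\jmath}s_{\hat\jmath}\le2AM_{j'}2^{j-\hat\jmath}$.

For $\hat\jmath<j<j''$, we have $s_j\ge aE_j/2$. Indeed, this holds after each contraction by~\eqref{contr}, and expansions preserve it because $E_j$ does not increase.

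Fix $\nu_*\in\mathbb N$ with $4A\,2^{-\nu_*}\le a$, and put
$$
\theta=\max\big\{1/2,\,(1-\gamma a2^{-\nu_*-3})^{1/2}\big\}<1.
$$
We claim that $M_{j+2}\le\theta M_j$ whenever $\hat\jmath<j<j''$ and $\nu(j)=\nu_*$.

If $s_j>4AE_j$, then $E_j<M_j/2$, and~\eqref{mono} already gives $M_{j+1}\le M_j/2$. Otherwise~\eqref{good} holds, and the step of the second poll in A1 satisfies
$$
2^{-\nu_*-1}aE_j\le2^{-\nu_*}s_j\le aE_j.
$$
Lemma~\ref{lem_test}(b) and A2 then give $E_{j+1}\le\theta E_j$. By~\eqref{mono}, $M_{j+2}\le\max\{E_{j+1},M_{j+1}/2\}\le\theta M_j$. This proves the claim.

The indices with $\nu(j)=\nu_*$ form an arithmetic progression with difference $2^{\nu_*+1}$. As $M_j$ is nonincreasing, the estimate of $M_j$ follows with $\kappa=2^{-\nu_*-1}\log_2(1/\theta)$. The inequality $s_j\le2AM_j$ completes the estimate of $s_j$. The effort bound follows from~\eqref{cost} and $\sum_{i\in\mathbb Z}2^{-\kappa|i|/k}\le Ck$.
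\end{proof}

\noindent
\underline{\emph{Step 2.}} \emph{Rule~\eqref{switch} does not end a stage too late.}

The following estimate requires no regularity.

\begin{statement}\label{st2}
Each stage $k<R$ is finite and contains at most $(q_kN)^2$ contractions. For any iteration $j'$ of this stage, the effort from the start of $j'$ to the end of the stage is at most $C_kM_{j'}^{1/(k+1)}$.
\end{statement}

\begin{proof}
Let $j$ be the $c$-th contraction of the stage. If it does not end the stage, then $c<p_j^2<(q_kN)^2$ by~\eqref{switch}. This proves the first assertion. It also shows that $s_j<2^{-\sqrt c}$. Hence, for such a contraction with $j\ge j'$,
$$
s_j^{1/k}=s_j^{1/(k+1)}s_j^{1/(k(k+1))}\le(2AM_{j'})^{1/(k+1)}\,2^{-\sqrt c/(k(k+1))}.
$$
The right-hand side is summable over $c\in\mathbb N$. For the final contraction, $s_j^{1/k}\le(2AM_{j'})^{1/(k+1)}$.

The iterations from $j'$ to the end of the stage split into blocks. Each block is a possibly empty run of expansions followed by one contraction. The step doubles within a block, so the sum of $s_j^{1/k}$ over the block is at most $(1-2^{-1/k})^{-1}$ times its last term. Summing over the blocks and using~\eqref{cost} completes the proof.
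\end{proof}

\noindent
\underline{\emph{Step 3.}} \emph{Rule~\eqref{switch} does not end a stage too early.}

\begin{statement}\label{st3}
There is an $M_*>0$, independent of $k$, $x^0$, $h$, with the following property. Let $k<R$, let all iterations of stage $k$ be regular, and let $M_{j_k}\le M_*$. Then the last iteration $j$ of the stage satisfies $p_j\ge q_kN$, and $M_{j_{k+1}}\le h^{q_k}/a$.
\end{statement}

\begin{proof}
Let $\hat\jmath$ be the first contraction of the stage. Suppose that the second condition in~\eqref{switch} holds at $j$. Then $j-\hat\jmath\ge p_j^2-1$, and Statement~\ref{st1} gives $2^{-p_j}\le CM_{j_k}2^{-\kappa p_j^2}$. Therefore
$$
CM_*\ge2^{\kappa p_j^2-p_j}\ge2^{-1/(4\kappa)},
$$
which is false for small $M_*$. So the first condition holds, that is, $s_j\le h^{q_k}$. By~\eqref{contr}, $M_{j+1}\le M_j\le s_j/a$.
\end{proof}

\noindent
\underline{\emph{Step 4.}} \emph{Each stage gains one power of $\delta$ at a cost $O(\delta)$.}

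\begin{statement}\label{st4}
For every $k\in\mathbb N$ with $k\le R$, we have $M_{j_k}\le C_k\delta^k$, and the effort spent before iteration $j_k$ is at most $C_k\delta$.
\end{statement}

\begin{proof}
For $k=1$, this follows from~\eqref{basic}, \eqref{eucl} and~\eqref{mono}. Assume that it holds for some $k<R$.

By~\eqref{mono} and Statement~\ref{st2}, both $M_{j_{k+1}}$ and the effort of stage $k$ are at most $C_k$. This proves the claim for $k+1$ when $\delta$ is above any fixed positive threshold. We may therefore assume that $\delta$ is below a threshold independent of $x^0$ and $h$. In particular, $\delta=d(x^0)+h$.

Let $j'$ be the first iteration of stage $k$ that is not regular, or $j'=j_{k+1}$ if there is none. By Statement~\ref{st1}, the iterations $j_k\le j<j'$ cost at most $C_kM_{j_k}^{1/k}\le C_k\delta$. So the whole effort before $j'$ is at most $C_k\delta$, and hence $d(\xi_{j'})\le C_k\delta$. There are two cases.

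S1) $j'=j_{k+1}$. For small $\delta$ we have $M_{j_k}\le M_*$. Since $q_k\ge k+1$, Statement~\ref{st3} gives $M_{j_{k+1}}\le h^{k+1}/a\le\delta^{k+1}/a$.

S2) $j'<j_{k+1}$. For small $\delta$ we have $d(\xi_{j'})\le d_*$. As $j'$ is not regular,
$$
M_{j_{k+1}}\le M_{j'}<2\Lambda d(\xi_{j'})^{k+1}\le C_k\delta^{k+1}.
$$
By Statement~\ref{st2}, the rest of the stage costs at most $C_kM_{j'}^{1/(k+1)}\le C_k\delta$.

In both cases the claim holds for $k+1$.
\end{proof}

\noindent
\underline{\emph{Step 5.}} \emph{Proof of Theorem~\ref{thm1}.}

Stage $R$ never ends, and all its iterations are regular. Let $\hat\jmath$ be its first contraction. By Statements~\ref{st1} and~\ref{st4}, $M_j\to0$ and
$$
s_j\le C\delta^R2^{-\kappa|j-\hat\jmath|}\quad\text{for }j\ge j_R.
$$
Together with~\eqref{cost} and the effort bound of Statement~\ref{st4}, this shows that, for every $j\ge1$, the iterations $j,j+1,\dots$ have a total effort of at most
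\begin{equation}\label{tail}
C\delta\,2^{-\kappa(j-\hat\jmath)_+/R}.
\end{equation}
Since $\xi_j\to x^*$ and the total effort is finite, $x(t)\to x^*$.

By Statement~\ref{st2}, at most $\sum_{k<R}(k+1)^2N^2\le R^3N^2$ contractions precede $\hat\jmath$. As $p_1=N$ and $p_j\ge0$, the number of preceding expansions exceeds the number of preceding contractions by at most $N$. Thus $\hat\jmath\le2R^3N^2+N+1\le4R^3N^2$.

The iteration in progress at time $t$ has an index $j\ge t/(W_R\varepsilon)$. Now~\eqref{tail} and~\eqref{lower} give~\eqref{main} with $\lambda=\kappa\ln2/(RW_R)$.\qed

\medskip\noindent
\underline{\emph{Step 6.}} \emph{Proof of Theorem~\ref{thm2}.}

All iterations $j\ge j_r$ are regular. Let $\hat\jmath<j_{r+1}$ be the first contraction among them. Statement~\ref{st1} gives
\begin{equation}\label{inf}
s_j+M_j\le C2^{-\kappa(j-\hat\jmath)}\quad\text{for }j\ge\hat\jmath.
\end{equation}
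Every stage is nonempty, so $j_k-\hat\jmath\ge k-r$ for $k>r$. Hence there is a $k_0>r$, independent of $x^0$ and $h$, such that $M_{j_k}\le M_*$ for all $k\ge k_0$.

By Statement~\ref{st4}, stages $1,\dots,k_0$ cost at most $C\delta$. For $k\ge k_0$, Statements~\ref{st3} and~\ref{st1} bound the effort of stage $k+1$ by
$$
C(k+1)W_{k+1}h^{q_k/(k+1)}\le Ch\,(k+1)(2m)^{k+1}2^{-q_k/(k+1)},
$$
where we used $h\le1/2$ and $q_k\ge k+1$. For $q_k=2^{2^k}$, these bounds sum to at most $Ch$. This proves the effort estimate. Together with~\eqref{inf}, it also gives $x(t)\to x^*$.

It remains to estimate the rate. For $k\ge k_0$, the last iteration $i$ of stage $k$ satisfies $2^{2^k}\le p_i\le N+i$ by Statement~\ref{st3}. Hence, for large $j$,
$$
k(j)\le2+\log_2\log_2j,\qquad W_{k(j)}\le C(\ln j)^{1+\log_2m}.
$$
By~\eqref{cost} and~\eqref{inf}, iteration $j$ costs at most $\exp(-2j/\sqrt{\ln j})$ for large $j$. So the iterations $j,j+1,\dots$ together cost at most $\exp(-j/\sqrt{\ln j})$ for large $j$.

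If iteration $j$ is in progress at a large time $t$, then
$$
(j-1)\varepsilon\le t\le C\varepsilon j(\ln j)^{1+\log_2m}.
$$
It follows that $j/\sqrt{\ln j}\ge t/(\ln t)^{2+\log_2m}$ for large $t$. Inequality~\eqref{lower} completes the proof.\qed

\medskip\noindent
\underline{\emph{Step 7.}} \emph{Proof of Corollary~\ref{cor}.}

(i) We first verify the familiar estimate $d(x)\le C\|x-x^*\|^{1/r}$ on $K$ under our regularity assumptions. Run A1--A3 from $x$ with the level fixed at $r$. Steps~0 and~1 remain valid, and all iterations are regular. So the state tends to $x^*$ with an effort of at most $C\max\{E(x),h\}^{1/r}$. Use~\eqref{lower} and~\eqref{basic}, and let $h\to0$.

The bound for $\|x(t)-x^*\|$ now follows from~\eqref{eucl} and~\eqref{main}. The pulse acting at time $t$ starts no earlier than $(t-\varepsilon)_+$, so
$$
\varepsilon\|u(t)\|\le(\max b)\int_{(t-\varepsilon)_+}^\infty\|u(\tau)\|\,d\tau,
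$$
and~\eqref{main} applies again.

(ii) For all $z\ge0$ we have $z^{1/r}\le h+h^{1-r}z$. By (i),
$$
\|x(t)-x^*\|\le Ch^{1-r}e^{\lambda T/\varepsilon}\|x^0-x^*\|e^{-\lambda t/\varepsilon}+2Ch.
$$
It suffices to take $h\le\rho/(2C)$.

(iii) The replacement changes neither the path, nor the sampled values, nor the effort. The elapsed time now equals the effort, which gives the bound on $t^*$. A control with $\|u\|\le1$ has an effort no larger than its duration, which gives the last assertion.\qed

\end{document}
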